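\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sampled output feedback for an unstable 1-D wave equation with
boundary disturbance: the optimal root mean square displacement grows
logarithmically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Weiss stabilized a string with a negative boundary spring
exponentially, in spite of a bounded input disturbance, by measuring its two
end displacements continuously. We determine what can be achieved when these
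signals are read on average $R$ times per unit time. The cost is the
worst-case root mean square displacement on $[0,T]$. Controllers are
deterministic, and their input between samples is unrestricted. For $R\ge1$
and large $T$, every such controller has cost at least $c(\log T)/R$, even if
it is nonlinear and samples adaptively. A linear controller that reads one
displacement at precomputed times has cost at most $C(1+(\log T)/R)$. Equally
spaced samples are much worse: for each fixed period the cost is at least of
order $\sqrt T$ along a sequence of horizons, and period $2$ attains
$O(\sqrt T)$. If the spring is replaced by a negative damper, no finite
sampling rate lowers the open-loop exponential growth rate.
\end{abstract}

\section{Introduction}

The plant studied in this paper is the string
\begin{equation}\label{plant}
\left\{\begin{array}{l}
w_{tt}(x,t)=w_{xx}(x,t),\quad 0<x<1,\ t>0,\\[1mm]
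w_x(0,t)=-qw(0,t),\qquad w_x(1,t)=u(t)+F(t),\\[1mm]
w(\cdot,0)=w_0,\qquad w_t(\cdot,0)=w_1,\\[1mm]
y(t)=(w(0,t),w(1,t)),
\end{array}\right.
\end{equation}
on the real state space $\HH=H^1(0,1)\times L^2(0,1)$. The known constant
$q>0$ produces one unstable mode, $u$ is the control, and
$F\in L^\infty(0,\infty)$ is unknown. \citet{ZW17,ZW18} constructed a
compensator, driven by $y$, under which $(w,w_t)$ decays exponentially. They
regard these two signals as an almost minimal measurement. Their compensator,
however, uses $y(t)$ at every instant. We ask how far the measurement can be
reduced in time, rather than in the number of signals.

A \emph{sampled controller} reads $y$ at times $0\le t_1<t_2<\cdots$. The time
$t_1$ and the input before it are fixed. The readings $y(t_1),\dots,y(t_i)$
determine both $t_{i+1}$ and the locally square integrable function $u$ on
$[t_i,t_{i+1})$. No linearity, continuity or bound on memory is required. The
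controller has \emph{rate $R$} if, in every run and for every $T>0$, at most
$RT$ of the $t_i$ lie in $[0,T]$. This is a bound on the average, so samples
may cluster. Its cost is
\[
J(T)=\sup\big\{\|w\|_T:\ w_0=w_1=0,\ \|F\|_\infty\le1\big\},\qquad
\|w\|_T^2=\frac1T\int_0^T\!\!\int_0^1w(x,t)^2\,dx\,dt .
\]
Our main result (Theorems \ref{thm-lower} and \ref{thm-upper}) is that
\begin{equation}\label{main}
c\,\frac{\log T}{R}\ \le\ \inf_{\text{controllers of rate }R}J(T)\ \le\
C\Big(1+\frac{\log T}{R}\Big),\qquad R\ge1,\ T\ge T_0,
\end{equation}
where $c,C,T_0>0$ depend only on $q$. The two sides have the same order when
$R\le\log T$. For fixed $R<1$ the optimal order in $T$ is also $\log T$. The
upper bound is attained for all $T$ by one linear controller, which needs only
one of the two signals and tolerates bounded measurement errors. The lower
bound shows that no finite rate keeps even the displacement bounded.

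The choice of the times matters. If $t_i=i\Delta$ for a fixed $\Delta>0$, then
$\limsup_{T\to\infty}J(T)/\sqrt T>0$, however small $\Delta$ is. The order
$\sqrt T$ is attained for $\Delta=2$. We also treat the second plant of Zhou
and Weiss, which has a negative damper at $x=0$. There a controller of finite
rate cannot change the exponential growth rate of $J$.

Zhou and Weiss allow $F=f(w,w_t)+d$, with $f$ continuous and $d$ bounded. Our
lower bounds hold already for $f=0$. Our upper bounds assume that $F$ is
bounded, so they cover bounded $f$ along any solution, but not general $f$.

Earlier work on this problem has economized on the number and type of
continuous signals. \citet{KGBS} treated \eqref{plant} without disturbance,
using a velocity measurement. \citet{FG} used three signals to stabilize the
disturbed anti-stable string asymptotically. Recently \citet{HP} extended
active disturbance rejection, with exponential convergence, to a class of
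abstract boundary control systems, again with continuous measurement. For
sampled systems, it is known that exponential stabilization by linear periodic
sample-and-hold feedback requires a finite-dimensional unstable part
\citep{Log}. This excludes \eqref{plant}, which has infinitely many undamped
modes. \citet{Wak} gives conditions under which polynomial stability survives
the sampling of a state feedback. \citet{BBELL} sample the input but not the
measurement, and show for a model of the anti-damped wave equation that a
uniform dwell-time is incompatible with bounded trajectories. We know of no
earlier determination of the optimal disturbance response of a wave equation
at a given sampling rate.

For finite-dimensional plants, when the state or a freely designed filtered
signal is sampled, equally spaced samples are optimal in the $H^\infty$ sense
at a given average rate \citep{Mir,AH}. Here the raw output is sampled, and
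equal spacing is far from optimal. This has a static counterpart in
approximation theory. Well-chosen point values can be as good as arbitrary
linear measurements \citep{DKU}, while rank-one lattices lose half of the
convergence rate \citep{BKUV}.

Our lower bound combines Milman's form of Dvoretzky's theorem with the
antipodal argument from the theory of widths \citep{Pin}. Our observer is an
$H^\infty$ Riccati filter \citep{HSK}. Its sampling times are selected by a
potential and an averaging argument. That idea comes from \citet{BSS} and was
used for actuator scheduling by \citet{SOJ}; a related average of rank-one
updates appears in \citet{CETW}. What is needed here is a potential that is
preserved by the free oscillation and that pays for the $H^\infty$ term of the
Riccati recursion.

Section \ref{sec-prep} collects the tools. The lower bound in \eqref{main} is
proved in Section \ref{sec-lower}. We design the sampler and the observer in
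Section \ref{sec-obs} and close the loop in Section \ref{sec-closed}. Section
\ref{sec-per} deals with equally spaced samples, and Section \ref{sec-anti}
with the negative damper.

\section{Modes and boundary traces}\label{sec-prep}

Unless stated otherwise, $c$ and $C$ denote positive constants depending only
on $q$, and $\asymp$ means equality up to such factors. The operator
$-d^2/dx^2$ with the conditions $\phi'(0)=-q\phi(0)$, $\phi'(1)=0$ has an
orthonormal basis of eigenfunctions
\[
\phi_0\propto\cosh\lambda(1-x),\quad \lambda\tanh\lambda=q;\qquad
\phi_k\propto\cos\omega_k(1-x),\quad
\omega_k+\arctan\frac q{\omega_k}=\pi k\quad(k\ge1),
\]
with $\lambda,\omega_k>0$. Thus $\pi k-\pi/2<\omega_k<\pi k$, the $\phi_k$ are
uniformly bounded, and $|\phi_k(0)|\asymp|\phi_k(1)|\asymp1$. For
$u+F\in L^2_{loc}$, system \eqref{plant} has a unique solution in
$C([0,\infty);\HH)$. Its coefficients $a_k=\langle w,\phi_k\rangle$ satisfy
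\begin{equation}\label{modes}
\ddot a_0-\lambda^2a_0=\phi_0(1)(u+F),\qquad
\ddot a_k+\omega_k^2a_k=\phi_k(1)(u+F),
\end{equation}
and $\|(w,w_t)\|_\HH^2\asymp\sum_{k\ge0}[(1+k)^2a_k^2+\dot a_k^2]$.

\begin{lemma}\label{lem-bessel}
For finitely many $e_k\in H^1(\R)$, $k\ge1$, we have
$\|\sum e_k(t)e^{i\omega_kt}\|_{L^2(\R)}^2\le C\sum\|e_k\|_{H^1}^2$. If $I$ is
an interval of length $\ell$, then, with $C_\ell$ depending on $\ell$,
\[
\Big\|\sum b_ke^{i\omega_kt}\Big\|_{L^2(I)}^2\le C_\ell\sum|b_k|^2,\qquad
\sum_{k\ge1}\Big|\int_IF(t)e^{i\omega_kt}dt\Big|^2\le C_\ell\|F\|_{L^2(I)}^2 .
\]
\end{lemma}

\begin{proof}
The sum $\sum_k(1+|s-\omega_k|^2)^{-1}$ is bounded uniformly in $s$. Hence
\[
\Big|\sum\widehat e_k(s-\omega_k)\Big|^2\le
C\sum(1+|s-\omega_k|^2)\,|\widehat e_k(s-\omega_k)|^2,
\]
and Plancherel's theorem gives the first inequality. For the second, let $e_k$
be $b_k$ times a cutoff equal to $1$ on $I$. The third is dual to the second.
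\end{proof}

We also use d'Alembert's parametrization by the trace at the uncontrolled end,
as in flatness-based control \citep{MRFR}. For $h\in H^1_{loc}[-1,\infty)$ put
\begin{align*}
(\cS h)(x,t)&=\tfrac12[h(t+x)+h(t-x)]-\tfrac q2\int_{t-x}^{t+x}h(s)\,ds,\\
(\cD h)(t)&=\tfrac12[h'(t+1)-h'(t-1)]-\tfrac q2[h(t+1)+h(t-1)].
\end{align*}
Then $w=\cS h$ solves \eqref{plant} with $u+F=\cD h$, and $w(0,t)=h(t)$. Every
solution has this form for a unique $h$, which we call its \emph{trace}.
Indeed, the even and odd parts of $h$ on $[-1,1]$ are found from
$w_0=h_e-q\int_0^xh_e$ and $w_1=h_o'-qh_o$, $h_o(0)=0$. After that,
$\cD h=u+F$ is a linear differential equation for $h$ on successive intervals
of length $2$. The initial state is zero exactly when $h=0$ on $[-1,1]$. From
the formula,
\begin{equation}\label{Sbound}
\|(\cS h)(\cdot,t)\|_{L^2(0,1)}\le C\|h\|_{L^2(t-1,t+1)}.
\end{equation}

By the \emph{response to $F$} we mean the solution with $u=0$ and zero initial
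state. The next lemma is the source of our lower bounds, and the one after it
is the source of our controllers.

\begin{lemma}\label{lem-hide}
Let $w$ be a run of a sampled controller with disturbance $F_0$. Let $z$ be
the response to $F$, and suppose that $z(0,t_i)=z(1,t_i)=0$ at all sampling
times $t_i\le T$ of this run. Then one of the disturbances $F_0\pm F$, with
the same initial state, produces a run $\widetilde w$ with
$\|\widetilde w\|_T\ge\|z\|_T$.
\end{lemma}

\begin{proof}
By induction on $i$, the three runs have the same sampling times, readings and
input up to time $T$. The two new runs are therefore $w\pm z$ on $[0,T]$, and
$2\|z\|_T\le\|w+z\|_T+\|w-z\|_T$.
\end{proof}

\begin{lemma}\label{lem-predict}
Fix $\xi\in\{0,1\}$ and the sampling times. Let $v=\cS h$ solve \eqref{plant}
with $u=0$. Suppose that a rule produces $g\in H^1_{loc}[-1,\infty)$, zero on
$[-1,1]$, in such a way that $g|_{[-1,t+1]}$ depends only on the values
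$v(\xi,t_i)$ with $t_i\le t$. Then $u=-\cD g$ is realized by a sampled
controller that reads only $w(\xi,t_i)$, and
\[
\|w\|_T^2\le\frac CT\int_{-1}^{T+1}|h-g|^2dt .
\]
An error added to the reading $w(\xi,t_i)$ acts as the same error added to
$v(\xi,t_i)$.
\end{lemma}

\begin{proof}
With this input, $w=\cS(h-g)$, and $u|_{[0,t]}$ depends only on
$g|_{[-1,t+1]}$. The controller recovers
$v(\xi,t_i)=w(\xi,t_i)+(\cS g)(\xi,t_i)$. Since $g$ is continuous, the last
term is determined by the readings before $t_i$. The estimate follows from
\eqref{Sbound}.
\end{proof}

\section{A lower bound for arbitrary sampling}\label{sec-lower}

Informally, $F$ moves the $k$th mode at speed $1/k$. To know this mode to
accuracy $\gamma$ takes about $1/(k\gamma)$ readings per unit time, and the
sum over $k\le T/\gamma$ produces the logarithm. The following lemma turns
this count into a bounded disturbance that escapes all the readings.

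\begin{lemma}\label{lem-width}
There exist $c,T_0>0$ with the following property. Let $T\ge T_0$ and $R\ge1$,
and let at most $2RT$ bounded linear functionals on $L^\infty(T/2,T)$ be
given. Then some $F\in C_c^\infty(T/2,T)$ with $|F|\le1$ is annihilated by all
of them, and its response satisfies $\|z\|_T\ge c(\log T)/R$.
\end{lemma}

\begin{proof}
Put $\tau=T/2$, and let $M\ge\sqrt\tau$ be a parameter. For each integer
$k\ge1$ with $M/\tau\le k\le M$, divide $(T/2,T)$ into
$m_k=\lfloor M/k\rfloor$ intervals of length $\ell_k=\tau/m_k\ge1$, with left
endpoints $s_{kj}$. The ratio of $M$ to $\max(1,M/\tau)$ is at least
$\sqrt\tau$. So, for large $T$, the total number of intervals is
\[
n=\sum_km_k\ge\frac M2\sum_k\frac1k\ge cM\log T .
\]
Fix $\beta\in C_c^\infty(0,1)$ with $\beta=1$ on $[1/4,3/4]$, and define
\[
\psi_{kj}(t)=\ell_k^{-1/2}\beta\Big(\frac{t-s_{kj}}{\ell_k}\Big)\cos\omega_kt,
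\qquad \psi_b=\sum_{k,j}b_{kj}\psi_{kj}\quad(b\in\R^n).
\]
For fixed $k$ the $\psi_{kj}$ have disjoint supports. Since $\ell_k\ge1$ and
$\omega_k>\pi/2$,
\begin{equation}\label{packets}
\|\psi_{kj}\|_{L^1}\ge c\sqrt{\ell_k},\qquad
\|\psi_{kj}''+\omega_k^2\psi_{kj}\|_{L^2}\le Ck/\ell_k\le CM/T .
\end{equation}

Consider the seminorm $p(b)=\|\psi_b\|_{L^1}$. Lemma \ref{lem-bessel} gives
$p(b)\le\sqrt T\|\psi_b\|_{L^2}\le C\sqrt T|b|$. If $b$ is a standard Gaussian
vector, then Minkowski's inequality and \eqref{packets} give
\[
\mathbb E\,p(b)=\sqrt{\tfrac2\pi}\int\Big(\sum_{k,j}\psi_{kj}^2\Big)^{1/2}dt
\ge c\Big(\sum_k\Big(\sum_j\|\psi_{kj}\|_{L^1}\Big)^2\Big)^{1/2}
\ge c\Big(\sum_km_k^2\ell_k\Big)^{1/2}=c\sqrt{\tau n}.
\]
Since $\mathbb E|b|\le\sqrt n$, the mean of $p$ over the unit sphere is at
least $c\sqrt T$.

We now use Milman's theorem \citep[Chapter 4]{MS}: if a norm $p$ on $\R^n$
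satisfies $p\le B|\cdot|$ and has mean $A$ over the unit sphere, then
$p\ge\frac A2|\cdot|$ on a subspace of dimension at least
$\lfloor c\,n(A/B)^2\rfloor$, where $c>0$ is absolute. For a seminorm, we
apply this to $p+\frac A2|\cdot|$ and obtain the conclusion with $A/4$. Hence,
for large $T$, there is a subspace $E\subset\R^n$ with
\[
\dim E\ge c_1M\log T,\qquad \|\psi_b\|_{L^1}\ge c_2\sqrt T\,|b|\quad(b\in E),
\]
where $c_1,c_2>0$ do not depend on $M$ or $T$. Choose $M=3RT/(c_1\log T)$. For
large $T$ this exceeds $\sqrt\tau$ for all $R\ge1$, and $\dim E>2RT$.

Let $\varepsilon=c_2/(2\sqrt T)$. The values of the given functionals at
$\tanh(\psi_b/\varepsilon)$ form an odd continuous function of $b$ on the unit
sphere of $E$. By the Borsuk--Ulam theorem it vanishes at some $b$. Put
$F=\tanh(\psi_b/\varepsilon)$. From $s\tanh(s/\varepsilon)\ge|s|-\varepsilon$
we get
\[
\int F\psi_b\,dt\ge\tfrac12c_2\sqrt T .
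\]
Let $a_k$ be the coefficients of the response $z$. By \eqref{modes}, two
integrations by parts and \eqref{packets},
\begin{equation}\label{pairing}
\int F\psi_b\,dt=\sum_{k,j}\frac{b_{kj}}{\phi_k(1)}
\int a_k(\psi_{kj}''+\omega_k^2\psi_{kj})\,dt
\le\frac{CM}T\Big(\sum_k\int_0^Ta_k^2\,dt\Big)^{1/2}
\le\frac{CM}{\sqrt T}\|z\|_T .
\end{equation}
Therefore $\|z\|_T\ge cT/M$, which is the assertion.
\end{proof}

\begin{theorem}\label{thm-lower}
Every sampled controller of rate $R\ge1$ for \eqref{plant} satisfies
\[
J(T)\ge c\,\frac{\log T}R\qquad(T\ge T_0),
\]
where $c,T_0>0$ depend only on $q$. Moreover, for every sampled controller of
finite rate and every initial state, there is a smooth disturbance with
$F(t)\to0$ for which $\limsup_{T\to\infty}\|w\|_T=\infty$.
\end{theorem}

\begin{proof}
Take the run with zero initial state and $F_0=0$. At its sampling times in
$[0,T]$, the values $z(0,t_i)$ and $z(1,t_i)$ are at most $2RT$ bounded linear
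functionals of $F$. Lemmas \ref{lem-width} and \ref{lem-hide} give the bound
on $J$.

For the second assertion we may assume $R\ge1$ and $T_0\ge2$. Put
$T_j=2^jT_0$, and let the disturbance be zero on $[0,T_0]$. Suppose that it
has been defined on $[0,T_{j-1}]$, and let $F_0$ be its extension by zero.
Apply Lemma \ref{lem-width} with $T=T_j$ to the sampling times of this run,
and multiply the resulting function by $(\log T_j)^{-1/2}$. Add it to $F_0$
with the sign supplied by Lemma \ref{lem-hide}. Then
$\|w\|_{T_j}\ge c(\log T_j)^{1/2}/R$. Later steps do not change the run on
$[0,T_j]$.
\end{proof}

\begin{remark}
Lemma \ref{lem-width} allows arbitrary functionals, so other sensors or linear
prefilters do not remove the logarithm. Its proof also shows why we measure
the displacement and not the energy. Take $m_k=1$ for $1\le k\le n$, with $n$
so large that $\dim E>2RT$. The bound $Ck/\ell_k$ in \eqref{packets} is then
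$Ck/T$, and the pairing in \eqref{pairing} is at most
$CT^{-1}(\sum k^2\int_0^Ta_k^2)^{1/2}$. So, at any finite rate, the worst-case
root mean square of $\|(w,w_t)\|_\HH$ on $[0,T]$ is at least $cT$ for large
$T$.
\end{remark}

\section{Sampler and observer design}\label{sec-obs}

Fix a sensor $\xi\in\{0,1\}$ and two design parameters: a step length $L\ge3$
and an integer $r\ge1$. In view of Lemma \ref{lem-predict}, we estimate the
uncontrolled solution $v$ from readings of $v(\xi,\cdot)$. Throughout this
section, $\|(w_0,w_1)\|_\HH$, $\|F\|_\infty$ and the moduli of the measurement
errors are at most $1$. Constants written $C_L$ depend only on $q$ and $L$.

\subsection{A model of growing dimension}

The coordinates $\frac12(a_0+\dot a_0/\lambda)$ and
$\frac12(a_0-\dot a_0/\lambda)$ will be called unstable and stable. Without
input they are multiplied by $e^{\lambda t}$ and $e^{-\lambda t}$, while each
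pair $(a_k,\dot a_k/\omega_k)$ rotates. For $m\ge1$ let
\[
X_m=\R\times(\R^2)^{n_m},\qquad n_m=(m+1)^4,
\]
be the Euclidean space of the unstable coordinate and the first $n_m$ pairs,
and let $X_0=\{0\}$. For $\zeta\in X_m$, let $V_\zeta(x,\theta)$ be the
unforced solution that has coordinates $\zeta$ at time $\theta=0$, the other
coordinates being zero. Define $c_\theta\in X_m$ by
$V_\zeta(\xi,\theta)=c_\theta^\top\zeta$.

Let $A_m:X_{m-1}\to X_m$ be the unforced evolution over time $L$, followed by
the inclusion. Consider the response to $F\cdot1_{((m-1)L,mL)}$ at time $mL$,
and let $f_m$ be its $X_m$-component. To the first entry of $f_1$ we add
$e^{\lambda L}$ times the unstable coordinate of the initial state. Define
\[
\zeta_0=0,\qquad \zeta_m=A_m\zeta_{m-1}+f_m,\qquad
Q_m=\diag\big(1,(k^{-2}I_2)_{k\le n_m}\big).
\]

\begin{lemma}\label{lem-model}
There is $\alpha\in(0,1)$, depending only on $q$, such that for all $m\ge1$
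\begin{gather}
\alpha I\le\int_0^3c_\theta c_\theta^\top d\theta\le\alpha^{-1}I,\label{frame}\\
f_m^\top Q_m^{-1}f_m\le C_L,\qquad
|v(x,mL+\theta)-V_{\zeta_m}(x,\theta)|\le C_L
\quad(0\le x\le1,\ 0\le\theta\le L+5).\label{remainder}
\end{gather}
\end{lemma}

\begin{proof}
The upper bound in \eqref{frame} follows from Lemma \ref{lem-bessel}. For
every phase $\varphi$ we have
$\int_1^2\cos^2(\omega_k\theta+\varphi)\,d\theta\ge\frac12-\frac1\pi$. By
Parseval's identity and \eqref{Sbound},
\[
c|\zeta|^2\le\int_1^2\|V_\zeta(\cdot,\theta)\|_{L^2}^2d\theta
\le C\int_0^3V_\zeta(0,\theta)^2d\theta .
\]
This is the lower bound for $\xi=0$. The case $\xi=1$ follows on multiplying
the $k$th block of $\zeta$ by $\phi_k(1)/\phi_k(0)$.

A disturbance acting on an interval $I$ contributes to the $k$th pair a vector
of length $|\phi_k(1)|\,\omega_k^{-1}|\int_IFe^{i\omega_kt}dt|$. Thus Lemma
\ref{lem-bessel} gives the bound on $f_m$.

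The difference in \eqref{remainder} is the sum of four terms. They come from
the stable coordinate at time $mL$, from the pairs of the initial state, from
the action of $F$ on $(mL,mL+\theta)$, and from the pairs $k>n_j$ discarded
when forming $f_j$, $j\le m$. Since the $\phi_k$ are uniformly bounded, it
suffices to bound the sum of the moduli of the coordinates of each term. The
stable coordinate is bounded because $F$ is. The second and third terms are
bounded in $\HH$ by $C_L$, which suffices by the Cauchy--Schwarz inequality.
By the same inequality and Lemma \ref{lem-bessel}, the fourth term contributes
at most
\[
C_L\sum_{j\ge1}\Big(\sum_{k>n_j}k^{-2}\Big)^{1/2}
\le C_L\sum_{j\ge1}(j+1)^{-2}.\qedhere
\]
\end{proof}

\subsection{Selection of the sampling times}

Put $\kappa=12\alpha^{-4}$ and
\[
\gamma_m=1+\frac1r\sum_{k\le n_m}\frac1k,\qquad S_m=r\gamma_m^2,\qquad
W_m=\diag\Big(\frac1{S_m},\Big(\frac k{\gamma_m}I_2\Big)_{k\le n_m}\Big).
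\]
The sequences $\gamma_m$ and $S_m$ increase. Since
$\sum_{k\le n_m}1/k\le r\gamma_m$,
\begin{equation}\label{traces}
\tr W_m^{-1}\le3S_m,\qquad \tr(W_mQ_m)\le3r .
\end{equation}
We omit the index $m$ when it is clear. A prime on a vector or matrix means
that the unstable coordinate has been deleted.

The observer stores an estimate $\widehat\zeta$ and a positive definite matrix
$P$. It uses three operations.
\begin{itemize}
\item \emph{Prediction.} Replace $(\widehat\zeta,P)$ by
$(A_m\widehat\zeta,\ A_mPA_m^\top+Q_m)$. For $m=1$ the result is $(0,Q_1)$.
\item \emph{Measurement at $\theta\in[0,3]$.} Let $Y$ be the reading of
$v(\xi,mL+\theta)$, and put $K=Pc_\theta/(S+c_\theta^\top Pc_\theta)$. Replace
$(\widehat\zeta,P)$ by
$(\widehat\zeta+K(Y-c_\theta^\top\widehat\zeta),\ P-Kc_\theta^\top P)$.
\item \emph{Inflation.} Record $\widehat\zeta$, and replace $P$ by
$(P^{-1}-(2\kappa S)^{-1}I)^{-1}$.
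\end{itemize}
The matrix after a measurement can also be written as
\begin{equation}\label{joseph}
(I-Kc_\theta^\top)P(I-Kc_\theta^\top)^\top+SKK^\top
=(P^{-1}+S^{-1}c_\theta c_\theta^\top)^{-1}.
\end{equation}
It is therefore positive definite and at most $P$. A measurement lowers the
potential $\Phi=\tr(WP)$ by
\[
\delta(\theta)=\frac{c_\theta^\top PWPc_\theta}{S+c_\theta^\top Pc_\theta}.
\]
Step $m$ of the observer is as follows. Whenever there is a choice, we take
the smallest $\theta$.
\begin{enumerate}
\item Predict, and then measure at a $\theta\in[0,3]$ that minimizes
$(c_\theta')^\top P'c_\theta'$.
\item Carry out $r$ rounds. In each round, keep measuring at points
$\theta\in[0,3]$ with $\delta(\theta)\ge1$ for as long as such a point exists,
and then inflate.
\item Let $\overline\zeta_m$ be the mean of the $r$ recorded estimates.
\end{enumerate}
The matrices $P$, and hence all the times, are independent of the readings and
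can be computed in advance. The readings of step $m$ are collected during
$[mL,mL+3]$ and processed at time $mL+3$ in the order above. If a time is
selected twice, its reading is reused.

\begin{lemma}\label{lem-count}
The procedure is well defined. The first $m$ steps contain at most $C_0rm$
measurements, where $C_0\ge1$ depends only on $q$ and not on $L$.
\end{lemma}

\begin{proof}
Each measurement in a round lowers $\Phi\ge0$ by at least $1$, so the loop
terminates. At that moment
$c_\theta^\top PWPc_\theta<S+c_\theta^\top Pc_\theta$ for all $\theta\in[0,3]$.
Integration and \eqref{frame} give the first of the inequalities
\[
\alpha\tr(PWP)\le3S+\alpha^{-1}\tr P,\qquad
(\tr P)^2\le\tr(PWP)\tr W^{-1}\le3S\tr(PWP).
\]
The second is the Cauchy--Schwarz inequality together with \eqref{traces}.
Thus $X=\tr(PWP)/(3S)$ satisfies $\alpha X\le1+\alpha^{-1}\sqrt X$, which
forces $\sqrt X\le2\alpha^{-2}$. Consequently
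\[
\tr(PWP)\le\kappa S,\qquad \tr P\le\kappa S .
\]
In particular $P\le\kappa SI$, so the inflation is defined. Its result is
\[
P+P^2(2\kappa SI-P)^{-1}\le P+\frac{P^2}{\kappa S}\le2P .
\]
Hence an inflation raises $\Phi$ by at most $\tr(PWP)/(\kappa S)\le1$, and
$\tr P\le2\kappa S_m$ at the end of step $m$.

Let $\Phi_m$ be the potential at the end of step $m$, with $\Phi_0=0$. On the
pairs, $A_m$ acts by rotations, which preserve the trace of each diagonal
block. The weights $k/\gamma_m$ decrease with $m$. So, after the prediction in
step $m$,
\[
\tr(W'P')\le\Phi_{m-1}+3r,\qquad \tr P'\le(2\kappa+4)S .
\]
By \eqref{frame}, the first $\theta$ of this step satisfies
$(c_\theta')^\top P'c_\theta'\le\tr P'/(3\alpha)\le CS$. Let $\mathbf e$ be the
first basis vector, and let
$\sigma=\mathbf e^\top c_\theta=\phi_0(\xi)e^{\lambda\theta}$, so that
$|\sigma|\ge c$. After the first measurement, the first diagonal entry of the
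matrix equals
\[
\min_{s\in\R}\big[(\mathbf e-sc_\theta)^\top P(\mathbf e-sc_\theta)+Ss^2\big]
\le\frac{(c_\theta')^\top P'c_\theta'+S}{\sigma^2}\le CS,
\]
where we took $s=1/\sigma$. This entry has weight $1/S$, and the measurement
does not increase $\tr(W'P')$. The rounds therefore begin with
$\Phi\le\Phi_{m-1}+3r+C$.

If step $m$ contains $N_m$ measurements, we obtain
$\Phi_m\le\Phi_{m-1}+4r+C-(N_m-1)$. Summing over the steps and using
$\Phi_m\ge0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem-error}
For every $m\ge1$ we have
$\sum_{j=1}^m|\zeta_j-\overline\zeta_j|^2\le C_L\,m\gamma_m^2$.
\end{lemma}

\begin{proof}
During step $j$ put $e=\zeta_j-\widehat\zeta$ and $\Psi=e^\top P^{-1}e$. If
$\Sigma$ and $B\Sigma B^\top$ are positive definite, then
\begin{equation}\label{proj}
(Bb)^\top(B\Sigma B^\top)^{-1}Bb\le b^\top\Sigma^{-1}b\quad\text{for all }b,
\end{equation}
because $\Sigma^{1/2}B^\top(B\Sigma B^\top)^{-1}B\Sigma^{1/2}$ is an
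orthogonal projection.

A prediction replaces $e$ by $A_je+f_j$. By \eqref{proj} with $B=[A_j\ \ I]$
and $\Sigma=\diag(P,Q_j)$, it raises $\Psi$ by at most
$f_j^\top Q_j^{-1}f_j\le C_L$. This includes $j=1$, where we start from
$\Psi=0$.

A reading has the form $Y=c_\theta^\top\zeta_j+\eta$, and $|\eta|\le C_L$ by
\eqref{remainder}. The measurement replaces $e$ by
$(I-Kc_\theta^\top)e-K\eta$. By \eqref{joseph} and \eqref{proj} with
$\Sigma=\diag(P,S_j)$, it raises $\Psi$ by at most $\eta^2/S_j\le C_L/r$.

An inflation lowers $\Psi$ by exactly $|e|^2/(2\kappa S_j)$. By convexity, the
$r$ inflations of step $j$ together lower it by at least
$r|\zeta_j-\overline\zeta_j|^2/(2\kappa S_j)$. Since $\Psi\ge0$ and
$S_j=r\gamma_j^2$, Lemma \ref{lem-count} gives
\[
\sum_{j=1}^m\frac{|\zeta_j-\overline\zeta_j|^2}{2\kappa\gamma_j^2}
\le C_Lm+C_0rm\cdot\frac{C_L}r .
\]
It remains to use $\gamma_j\le\gamma_m$.
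\end{proof}

\section{Controller design and growth of the closed-loop system}
\label{sec-closed}

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,4]$ and
$\chi=1$ on $[5,\infty)$. The function $\chi_m(t)=\chi(t-mL)-\chi(t-(m+1)L)$
is nonnegative and supported in $[mL+4,mL+L+5]$. Our control law is
\begin{equation}\label{law}
u=-\cD g,\qquad g(t)=\sum_{m\ge1}\chi_m(t)\,V_{\overline\zeta_m}(0,t-mL).
\end{equation}

\begin{theorem}\label{thm-upper}
Let $R>0$ and $\xi\in\{0,1\}$. For suitable $L$ and $r$, \eqref{law} defines a
linear sampled controller of rate $R$ that reads only $w(\xi,t_i)$, at times
fixed in advance. For every initial state in $\HH$, every
$F\in L^\infty(0,\infty)$ and all bounded measurement errors $\eta_i$, the
closed-loop system has a unique solution in $C([0,\infty);\HH)$, and
\[
\|w\|_T\le C\Big(1+\frac{\log T}R\Big)
\Big(\|(w_0,w_1)\|_\HH+\|F\|_\infty+\sup_i|\eta_i|\Big)\qquad(T\ge2).
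\]
The constant $C$ depends only on $q$ if $R\ge1$, and on $q$ and $R$ if $R<1$.
\end{theorem}

\begin{proof}
If $R\ge C_0$, take $L=3$ and $r=\lfloor R/C_0\rfloor$. Otherwise take
$L=3C_0/R$ and $r=1$. In both cases $r\ge R/(2C_0)$, and $L\le3C_0$ when
$R\ge1$. Only steps with $mL\le T$ have samples in $[0,T]$. By Lemma
\ref{lem-count}, the number of these samples is at most $C_0rT/L\le RT$.

The estimate $\overline\zeta_m$ is linear in the readings. It is available at
time $mL+3$, and it affects $g$ only after time $mL+4$. Hence Lemma
\ref{lem-predict} applies. The input is smooth and is determined successively
by earlier readings, which gives existence and uniqueness.

By linearity we may assume that the three data norms are at most $1$. Let $h$
be the trace of $v$. Since $\sum_m\chi_m(t)=\chi(t-L)$, \eqref{remainder}
gives
\[
|h(t)-g(t)|\le(1-\chi(t-L))|h(t)|+C_L
+\sum_{m\ge1}\chi_m(t)\,\big|V_{\zeta_m-\overline\zeta_m}(0,t-mL)\big| .
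\]
The first term vanishes for $t\ge L+5$ and is at most $C_L$. At most two of
the $\chi_m$ are nonzero at any time. By Lemmas \ref{lem-bessel} and
\ref{lem-error},
\[
\int_{-1}^{T+1}|h-g|^2dt\le C_LT+C_L\sum_{m\le T}|\zeta_m-\overline\zeta_m|^2
\le C_LT\gamma_{\lfloor T\rfloor}^2 .
\]
Finally, $\gamma_{\lfloor T\rfloor}\le1+(1+4\log(T+1))/r$. Lemma
\ref{lem-predict} now gives the estimate.
\end{proof}

Together with Theorem \ref{thm-lower}, this proves \eqref{main}. A controller
of rate $R<1$ also has rate $1$, so the optimal order in $T$ is $\log T$ for
every fixed $R>0$.

\section{Equally spaced samples}\label{sec-per}

\subsection{A lower bound for every period}

\begin{theorem}\label{thm-per}
Let $\Delta>0$. There exist $c>0$ and a sequence of horizons $T\to\infty$,
depending only on $q$ and $\Delta$, along which every sampled controller for
\eqref{plant} with $t_i=i\Delta$ satisfies $J(T)\ge c\sqrt T$.
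\end{theorem}

\begin{proof}
In this proof constants may depend on $\Delta$. Put $a(t)=\sqrt T\beta(t/T)$,
with $\beta$ as in Section \ref{sec-lower}, and
\[
p(s)=-s\sin s-q\cos s=-\sqrt{s^2+q^2}\,\sin\Big(s+\arctan\frac qs\Big).
\]
Since $|a'|\le CT^{-1/2}$, we have, uniformly for $1\le s\le C\sqrt T$,
\begin{equation}\label{symbols}
\begin{aligned}
\cS(a\cos(s\,\cdot))(x,t)&=a(t)\cos st\,\Big(\cos sx-\frac qs\sin sx\Big)
+O(T^{-1/2}),\\
\cD(a\cos(s\,\cdot))(t)&=p(s)\,a(t)\cos st+O(1).
\end{aligned}
\end{equation}
For a sequence $T\to\infty$ we shall construct a smooth function
\[
h(t)=a(t)\Big[\cos\omega t+\sum_jb_j\cos s_jt\Big]+\rho(t),
\]
supported in $(1,\infty)$ and with at most two terms in the sum, such that:
\begin{enumerate}
\item[(a)] $\omega$ is one of the $\omega_k$. It and the $s_j$ tend to
infinity and are $O(\sqrt T)$. Each $s_j-\omega$ is a nonzero integer multiple
of $2\pi$ plus $o(1)$.
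\item[(b)] $p(s_j)=O(T^{-1/2})$, and $b_j$, $\|\rho\|_\infty$,
$\|\rho'\|_\infty$ are $O(1)$.
\item[(c)] $h$ and $(\cS h)(1,\cdot)$ vanish on $\Delta\Z$.
\end{enumerate}
These properties imply the theorem. Indeed, $p(\omega)=0$, so \eqref{symbols}
and (b) give $\|\cD h\|_\infty\le C$. By \eqref{symbols} and (a),
\[
\int_0^1(\cS h)(x,t)\cos\omega x\,dx=\tfrac12a(t)\cos\omega t+o(\sqrt T)
\]
uniformly in $t$. Hence $\|\cS h\|_T\ge c\sqrt T$ for large $T$. By (c), Lemma
\ref{lem-hide} applies with $F_0=0$ and $F=\cD h/C$.

\emph{Rational $\Delta$.} Choose a positive integer $l$ with $l\Delta\in\Z$,
and put $\mu=2\pi l$. For $k\to\infty$ let $\omega=\omega_k$, $T=\omega^2$ and
\[
H(t)=\omega^{-1}a(t)\sin\omega t\,(1-\cos\mu t),\qquad h=H' .
\]
Both $H$ and $H'$ vanish on $l^{-1}\Z$, a set that contains $\Delta\Z$ and
$\Delta\Z\pm1$. This gives (c). The function $h$ has the required form, with
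\[
s_\pm=\omega\pm\mu,\qquad b_\pm=-\tfrac12(1\pm\mu/\omega),\qquad
\rho=\omega^{-1}a'(t)\sin\omega t\,(1-\cos\mu t).
\]
Since $|p(s_\pm)|=\mu|\sin\omega|\le\mu q/\omega$, properties (a) and (b)
hold.

\emph{Irrational $\Delta$.} The continued fraction convergents below
$1/\Delta$ give infinitely many pairs of positive integers $m,l$ with
$0<m/\Delta-l<1/m$. Put
\[
\mu=2\pi m/\Delta,\qquad \eta=\mu-2\pi l>0,\qquad T=\eta^{-2}.
\]
Then $\mu\to\infty$ and $\mu\eta\le C$. We cancel the mismatch $\eta$ with the
phase shift caused by the spring. For $s>0$ let
\[
G(s)=\arctan\frac qs-\arctan\frac q{s+\mu},\qquad\text{so that}\quad
\tan G(s)=\frac{q\mu}{s(s+\mu)+q^2}.
\]
For large $m$, the equation $G(s_*)=\eta$ reads
$s_*(s_*+\mu)=q\mu\cot\eta-q^2\asymp\mu/\eta$. Since $\mu\le C\sqrt{\mu/\eta}$,
its positive root satisfies $s_*\asymp\sqrt{\mu/\eta}$. Choose
$\omega=\omega_k\in[s_*,s_*+2\pi]$. Then
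\begin{equation}\label{sizes}
\mu\le C\omega,\qquad c\,\eta^{-1/2}\le\omega\le C\eta^{-1}.
\end{equation}
For $s\ge s_*$ we have $|G'(s)|\le2s^{-1}\tan G(s)\le2s^{-1}\tan\eta$. Hence
$|G(\omega)-\eta|\le C\eta/\omega$. The frequency $s_1=\omega+\mu$ satisfies
\[
s_1+\arctan(q/s_1)=\pi k+2\pi l+\eta-G(\omega),
\]
and therefore $|p(s_1)|\le C\eta=CT^{-1/2}$.

Let $h_0=a(t)[\cos\omega t-\cos s_1t]$. The two cosines agree on $\Delta\Z$,
so $h_0$ vanishes there. By \eqref{sizes}, both $s=\omega$ and $s=s_1$ lie
within $O(1/\omega)$ of $\pi k+2\pi\Z$. For both of them,
\[
\cos s-(q/s)\sin s=(-1)^k+O(\omega^{-2})=(-1)^k+O(T^{-1/2}).
\]
By \eqref{symbols}, the residuals $Y_i=(\cS h_0)(1,i\Delta)$ are uniformly
bounded. They vanish unless $i\Delta$ is within distance $1$ of the support of
$a$.

It remains to remove these residuals. The sets $\Delta\Z$, $\Delta\Z-1$ and
$\Delta\Z+1$ are disjoint and discrete. Choose $\varepsilon\in(0,1)$ so that
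$[1-\varepsilon,1+\varepsilon]$ meets their union only at $1$. Take a smooth
$\psi$ supported in this interval, with $\psi(1)=2$ and with zero integral
over each half of the interval. Then $\psi(i\Delta)=0$ for all $i$, and
$(\cS\psi)(1,i\Delta)$ equals $1$ for $i=0$ and $0$ otherwise. With
$\rho(t)=-\sum_iY_i\psi(t-i\Delta)$, the function $h=h_0+\rho$ is supported in
$(1,\infty)$ for large $T$ and satisfies (a)--(c).
\end{proof}

\subsection{A controller that attains the exponent}

\begin{theorem}
There is a sampled controller for \eqref{plant} that reads only $w(0,2i)$,
$i\ge1$, and satisfies $J(T)\le C\sqrt T$ for all $T\ge1$.
\end{theorem}

\begin{proof}
Let $|F|\le1$ and let $h$ be the trace of its response. Extend both by zero to
the left. For $n\ge-1$ and $0\le\theta\le2$, put $h_n(\theta)=h(2n+\theta)$
and $F_n(\theta)=F(2n+1+\theta)$. Then $h_{-1}=0$, and $\cD h=F$ becomes
\begin{equation}\label{steps}
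(h_{n+1}-h_n)'=q(h_{n+1}+h_n)+2F_n .
\end{equation}
The observer solves this equation backwards from the latest sample:
\[
\widehat h_{-1}=0,\qquad
(\widehat h_{n+1}-\widehat h_n)'=q(\widehat h_{n+1}+\widehat h_n),\qquad
\widehat h_{n+1}(2)=h(2n+4).
\]
Thus $\widehat h_n$ is available at time $2n+2$. Put
\[
e_n=h_n-\widehat h_n,\qquad \delta_n=e_{n+1}-e_n,\qquad
E_n=\int_0^2(1+\theta)e_n^2\,d\theta .
\]
The $e_n$ satisfy \eqref{steps}, and $\delta_n(2)=0$. Multiplying by
$(1+\theta)\delta_n$ and integrating by parts, we get
\[
q(E_{n+1}-E_n)=-\tfrac12\delta_n(0)^2-\tfrac12\int_0^2\delta_n^2\,d\theta
-2\int_0^2(1+\theta)F_n\delta_n\,d\theta\le2\int_0^2(1+\theta)^2d\theta .
\]
Hence $\|e_n\|_{L^2}^2\le C(n+1)$.

Next we predict two intervals ahead. The number $b_n=h(2n+2)-h(2n)$ is known
at time $2n+2$. By \eqref{steps}, the difference $\varphi=h_{n+1}-h_n$
satisfies
\[
\varphi'=q\varphi+2qh_n+2F_n,\qquad \varphi(0)=b_n,\qquad \varphi(2)=b_{n+1}.
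\]
Solving this equation from $\theta=0$ shows that
$(h_{n+1},b_{n+1})=\mathcal T(h_n,b_n)+O(1)$, where $\mathcal T$ is a fixed
bounded operator on $L^2(0,2)\times\R$. The first component of
$\mathcal T^2(\widehat h_n,b_n)$ is therefore within $C\sqrt{n+1}$ of
$h_{n+2}$ in $L^2$.

For $n\ge0$, choose by a fixed rule a function in $C_c^\infty(0,2)$ within
$L^2$-distance $1$ of that component. Let $g$ on $[2n+4,2n+6]$ be its
translate, and let $g=0$ on $[-1,4]$. Then Lemma \ref{lem-predict} applies,
and $\int_{-1}^{T+1}|h-g|^2dt\le CT^2$.
\end{proof}

\section{The anti-stable wave equation}\label{sec-anti}

We now replace the left boundary condition in \eqref{plant} by
\begin{equation}\label{damper}
w_x(0,t)=-qw_t(0,t),\qquad q>0,\ q\ne1,
\end{equation}
and keep the definitions of a sampled controller and of $J$. Put
$\Gamma=(1+q)/(1-q)$, so that $|\Gamma|>1$. The response to $F$ is
\[
z(x,t)=g(t+x)+\Gamma g(t-x),\qquad g'(t+1)-\Gamma g'(t-1)=F(t),\qquad
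g=0\ \text{on }[-1,1].
\]
In particular, $u=0$ gives $J(T)\le C|\Gamma|^{T/2}$. Sampled feedback gains
at most a polynomial factor over this bound.

\begin{theorem}
With the boundary condition \eqref{damper}, every sampled controller of rate
$R>0$ satisfies
\[
J(T)\ge c\,T^{-1/2}(1+RT)^{-3/2}\,|\Gamma|^{T/2}\qquad(T\ge3).
\]
\end{theorem}

\begin{proof}
The run with zero data has $N\le RT$ sampling times in $[0,T]$. The numbers
$t_i$ and $t_i\pm1$ occupy at most $2N$ residue classes modulo $2$. So there
is an open interval $I\subset(1,3)$ of length $1/(4N+4)$ that avoids these
classes. Let $\psi$ be the tent function on $I$ with slopes $\pm1$, and put
$g(t)=\sum_{j\ge0}\Gamma^j\psi(t-2j)$. This corresponds to $F(t)=\psi'(t+1)$.
Thus $|F|\le1$, and both outputs of $z$ vanish at all $t_i\le T$.

For $1/4\le x\le3/4$, the points $t+x$ and $t-x$ cannot both lie in $I+2\Z$.
Hence $|z(x,t)|\ge|g(t+x)|$, and
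\[
T\|z\|_T^2\ge\frac12\int_1^Tg^2\,dt\ge\frac{|I|^3}{24}\,|\Gamma|^{T-5}.
\]
The proof of Lemma \ref{lem-hide} uses only the linearity of the plant, so
that lemma gives the result.
\end{proof}

\section{Conclusion}

The disturbance rejection obtained by Zhou and Weiss cannot be carried over to
any finite sampling rate. For the negative spring, the best worst-case root
mean square displacement has order $(\log T)/R$ for large $T$ and
$1\le R\le\log T$, and one end displacement suffices to attain it. With
equally spaced samples of a fixed period, the best growth exponent is $1/2$.
For the negative damper, the open-loop exponential rate persists. Our
logarithmic upper bound concerns a time average, and it constrains only the
average sampling rate. We have not determined whether the same order can be
achieved at every instant, or with a prescribed minimum time between samples.

\end{document}
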